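# A dichotomy for checking the unichain condition in average cost MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether a finite MDP violates the unichain condition is NP-complete in general and polynomial for deterministic MDPs. We locate the boundary between these cases in terms of the supports of the transition distributions. We assign a width $w$ to the family of supports and check the condition in time $L^{O(w+1)}$, where $L$ is the input length. Under the exponential time hypothesis, the exponent is optimal up to a constant factor. Conversely, the supports in any family of width $w$ can be assigned to states so as to encode any 3SAT instance of size at most $\sqrt w/5$. This yields a dichotomy for every class of support families that is closed under deleting supports and under deleting states without destroying overlaps. The problem is NP-complete if the class contains one of six explicit infinite sequences, and polynomial otherwise.

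*Keywords:* Markov decision processes; Average cost; Unichain condition; Complexity dichotomy

## 1. Introduction

Let a Markov decision process (MDP) have states $S=\{1,\ldots,N\}$, actions $U=\{1,\ldots,M\}$, and transition probabilities $p_{ij}(u)$. By a policy we mean a map $\mu:S\to U$. It induces the Markov chain with transition probabilities $p_{ij}(\mu(i))$. Much of average cost theory is developed under the following assumption.

*Unichain condition:* No policy induces a chain with more than one ergodic class.

The assumption makes the average cost of each policy independent of the initial state [11]. It also ensures that feasible constrained problems have optimal randomized stationary policies [1].

Kallenberg [7] asked whether the condition can be checked efficiently. For deterministic MDPs it can, by McCuaig's work on digraphs without two disjoint cycles [9]. Tsitsiklis [14] proved that detecting a violation is NP-complete in general, using an MDP with two random states. Feinberg and Yang [5] then gave polynomial algorithms for MDPs in which some state is recurrent under all policies or absorbing under some action. A related qualitative problem for MDPs is shown to be hard in [8].

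These results leave open which forms of randomness cause the difficulty. The unichain condition depends on the transition probabilities only through the *supports*

$$S(i,u)=\{j : p_{ij}(u)>0\}.$$

In a model, the noise typically determines which sets can occur as supports, while the decision structure determines which of them are available at each state. We ask which restrictions on the supports make the condition checkable, whatever the decision structure may be.

We answer this question for all hereditary restrictions, as defined in Section 5. A single parameter, the width of the family of supports, governs the answer. Bounded width gives a polynomial algorithm (Theorem 1). Every family of large width can encode satisfiability (Theorem 2). A hereditary class has unbounded width precisely when it contains all obstructions of one of six types (Theorem 3).

## 2. Patterns and their width

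We study the decision problem of [14].

**Problem MULTICHAIN.** *Input:* An MDP with rational transition probabilities, of total encoding length $L$.

*Question:* Does some policy have at least two ergodic classes?

Call a nonempty set $A\subseteq S$ *closed* if every $i\in A$ has an action $u$ with $S(i,u)\subseteq A$. The answer is "yes" if and only if there are two disjoint closed sets. Indeed, ergodic classes are closed. Conversely, one policy can keep the state within each of two disjoint closed sets, and each set then contains an ergodic class.

We can test in polynomial time whether a given set contains a closed set. We repeatedly delete states that have no action supported in the remaining set, and check whether anything is left.

A *pattern* is a finite family $\mathcal H$ of nonempty finite sets, called supports. The pattern of an MDP is the family of its distinct sets $S(i,u)$. A support is *deterministic* if it has one element, and *random* otherwise.

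**Definition 1.** Let $\mathcal H$ be a pattern.

(a) A *crown of order $m$* consists of supports $E_1,\ldots,E_m$ and $F_1,\ldots,F_m$ such that $E_i\cap F_j\ne\emptyset$ if and only if $i=j$, and such that for each $i$ at least one of $E_i,F_i$ is random. We allow $E_i=F_i$.

(b) A *split of order $m$* consists of a family of deterministic supports and a family of random supports whose unions are disjoint and have at least $m$ elements each.

The *width* of $\mathcal H$ is the largest order of a crown or a split, and is zero if there is none of positive order. The width of an MDP is the width of its pattern.

The MDPs of width zero are exactly the deterministic ones. Further examples appear in Section 6. We will often use the fact that, in a crown,

$$(E_i\cap F_i)\cap(E_j\cup F_j)=\emptyset\qquad\text{for } j\ne i. \tag{1}$$

## 3. Polynomial-time result

We use one theorem of McCuaig [9]: *if a digraph has no two vertex-disjoint directed cycles, then some set of at most three vertices meets all its directed cycles.* We count loops as cycles. If a loop is present, the statement is immediate.

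The algorithm has two parts. The first adapts the token method for acyclic digraphs of Fortune, Hopcroft and Wyllie [6], which was applied to disjoint cycles in [13]. The second is related to Prisner's bound on the number of maximal bicliques of a bipartite graph [10].

**Theorem 1.** *There is an algorithm that solves* MULTICHAIN *in time $L^{O(w+1)}$ on every MDP of width $w$.*

**Proof.** A crown of order $m$ is specified by $2m$ supports. A split of order $m$ can be trimmed to at most $m$ supports of each kind. We can therefore compute $w$ within the stated time by trying $m=1,2,\ldots$.

We then run two tests, and answer "yes" if either succeeds. Each test succeeds only if there are two disjoint closed sets.

To see why two tests suffice, suppose that a policy $\mu$ has distinct ergodic classes $A_1,A_2$. Each $A_l$ is the union of the supports that $\mu$ uses at its states. Let $\mathcal R_l$ consist of the random supports among these, and put

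$$Y_l=\bigcup_{F\in\mathcal R_l}F,\qquad X_l=A_l\setminus Y_l .$$

The set $X=X_1\cup X_2$ is a union of deterministic supports. It is disjoint from $Y=Y_1\cup Y_2$, which is a union of random supports. Hence

$$|Y|\le w\quad\text{or}\quad |X|\le w. \tag{2}$$

We show that the first test succeeds when $|Y|\le w$, and the second when $|X|\le w$.

*First test.* Let $D$ be the digraph on $S$ with an arc $(i,j)$ whenever $\{j\}$ is the support of an action at $i$. Search for a set $T_0$ of at most three states that meets every cycle of $D$. If there is none, McCuaig's theorem gives two disjoint cycles. These are closed sets, and the test succeeds.

Otherwise, enumerate the sets $T\supseteq T_0$ with $|T|\le w+3$, and the pairs of disjoint nonempty subsets $T_1,T_2\subseteq T$. Call a state *$l$-final* if it has an action supported in $T_l$. A *route* for $i\in T_l$ is a path in $D$ that starts at $i$, has all its later vertices outside $T$, and ends at an $l$-final state. The path may consist of $i$ alone.

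The test succeeds if, for some such $T,T_1,T_2$, each state of $T_1\cup T_2$ can be given a route so that routes starting in $T_1$ are disjoint from routes starting in $T_2$. In that case the union of the routes starting in $T_l$ contains $T_l$ and is closed. Thus we have two disjoint closed sets.

Suppose that $|Y|\le w$. Take $T=T_0\cup Y$ and $T_l=T\cap A_l$. Start at any state of $A_l$ and follow $\mu$. If the current support lies in $T$, then it lies in $T_l$, and we stop at an $l$-final state. Otherwise, since $Y\subseteq T$, the support is a single state outside $T$, and we move there. The walk stops because $D-T$ is acyclic. This shows that $T_l$ is nonempty and that each of its states has a route inside $A_l$. So the test succeeds.

It remains to find the routes for given $T,T_1,T_2$. List the vertices of $D-T$ in topological order as $v_1,\ldots,v_r$. Place a token labeled $l$ on each state of $T_l$. To *advance* a token is either to move it along an arc to a vertex outside $T$, or to remove it if it stands on an $l$-final state.

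First advance every token once. Then, for $s=1,\ldots,r$, require all tokens on $v_s$ to have the same label, and advance each of them once. A token that ever visits $v_s$ is there at stage $s$. Consequently, this process can be completed exactly when the required routes exist. There are at most $(N+1)^{w+3}$ token configurations at each stage, so dynamic programming decides the matter. The whole test takes time $L^{O(w+1)}$.

*Second test.* Enumerate the sets $Z$ that are unions of at most $2w$ supports. For each one, let $V_Z$ be the union of all supports disjoint from $Z$. The test succeeds if, for some $Z$, both $V_Z$ and $S\setminus V_Z$ contain a closed set. It takes time $L^{O(w+1)}$, and success gives two disjoint closed sets.

Suppose that $|X|\le w$. Choose an inclusion-minimal subfamily $\{F_1,\ldots,F_m\}$ of $\mathcal R_2$ such that every support that meets $Y_2$ meets some $F_i$. One exists because $\mathcal R_2$ itself has this property. By minimality, for each $i$ there is a support $E_i$ that meets $F_i$ and no other $F_j$. These supports form a crown, so $m\le w$.

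Therefore

$$Z=X_2\cup F_1\cup\cdots\cup F_m$$

is among the sets enumerated. It lies in $A_2$, and every support that meets $A_2$ meets $Z$. It follows that $V_Z$ is disjoint from $A_2$. Also, $V_Z$ contains $A_1$, since $A_1$ is a union of supports disjoint from $Z$. So the test succeeds. In view of (2), the algorithm is correct. □

Removing supports cannot increase the width. By fixing the action at one state after another, we can therefore also find a policy with two ergodic classes, when one exists, in time $L^{O(w+1)}$.

## 4. NP-completeness result

We next show that every pattern of large width is a source of hard instances. The pattern is prescribed, and the reduction may only choose which supports are available at which states.

The *size* of a 3SAT instance is its number of variables plus its number of clauses. The main construction uses variable tracks crossed by a clause path, a device familiar from disjoint path and flow problems; see [4].

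**Theorem 2.** *There is a polynomial-time algorithm with the following input and output. The input is a 3SAT instance of size $n$, a pattern $\mathcal H$, and a crown or split of order $25n^2$ in $\mathcal H$. The output is an MDP with two actions, all of whose supports belong to $\mathcal H$, that violates the unichain condition if and only if the instance is satisfiable.*

**Proof.** The state space is the union of the members of $\mathcal H$. Each action will have the uniform distribution on its support. If we specify only one action at a state, the second is a copy of it. Let $m=5n$.

A *frame* consists of pairwise disjoint sets $K_1,\ldots,K_{2m},P,Q$, with the $K_i$ nonempty, and supports $E_1,\ldots,E_{2m},F_1,\ldots,F_m$, such that

(a) $K_i\subseteq E_i\subseteq K_i\cup P$ for $i\le 2m$;

(b) $K_i\subseteq F_i\subseteq K_i\cup Q$ for $i\le m$;

(c) $E_i\cap P\ne\emptyset$ for $i>m$.

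We first obtain either a frame, or a support with at least $m$ elements that is disjoint from $m$ deterministic supports.

Suppose that a crown is given, and keep $2m$ of its pairs. After possibly interchanging the two sequences and renumbering, we may assume that $E_i$ is random for $i>m$. For $i\le m$, put $K_i=E_i\cap F_i$. For $i>m$, let $K_i$ consist of one element of $E_i\cap F_i$. Put

$$P=\bigcup_{i\le 2m}(E_i\setminus K_i),\qquad Q=\bigcup_{i\le m}(F_i\setminus K_i).$$

By (1), the sets $K_i$ are disjoint from one another and from $P\cup Q$. A state in $(E_i\setminus K_i)\cap(F_j\setminus K_j)$ with $j\le m$ would force $i=j$, contradicting the definition of $K_j$. So $P\cap Q=\emptyset$, and we have a frame.

Suppose instead that a split of order $m^2$ is given. Pass to an inclusion-minimal subfamily of its random supports with the same union. If one of them has at least $m$ elements, we have the second alternative. Otherwise there are more than $m$ of them, and each contains a state that lies in none of the others. Take $m$ of them as $E_{m+1},\ldots,E_{2m}$, and let $K_i$ consist of such a state of $E_i$. For $i\le m$, let $K_i=E_i=F_i$ be distinct deterministic supports of the split. Defining $P,Q$ as before gives a frame.

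*Case 1: a frame.* We build a digraph with two kinds of arcs. Variable indices and clause indices are read cyclically.

For clause $j$, introduce vertices $g_j,g'_j$ and three *occurrence vertices* $o_{j1},o_{j2},o_{j3}$, one for each literal of the clause. The *clause arcs* are

$$g_j\to o_{j1},\quad g_j\to g'_j,\quad g'_j\to o_{j2},\quad g'_j\to o_{j3},\quad o_{js}\to g_{j+1}\ \ (s=1,2,3).$$

Introduce also a vertex $v_i$ for each variable, and a vertex $o'$ for each occurrence vertex $o$. Call these additional vertices *marked*.

For each variable $i$ and each truth value, draw a path from $v_i$ to $v_{i+1}$, called a *track*. It passes through the occurrence vertices of that variable which this value makes false, with each such $o$ followed immediately by $o'$. If there are no such occurrences, the track is a single arc. The arcs of these paths are the *track arcs*. Every vertex has one or two outgoing arcs.

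There are at most $m$ unmarked vertices and at most $m$ marked ones. Give them distinct indices in $\{1,\ldots,m\}$ and $\{m+1,\ldots,2m\}$, respectively. Write $K(v)$, $E(v)$ and, for unmarked $v$, $F(v)$ for the sets with the index of $v$. The actions are as follows.

(i) A state in $K(v)$ has one action for each arc from $v$ to a vertex $\tilde v$. Its support is $E(\tilde v)$ for a track arc, and $F(\tilde v)$ for a clause arc.

(ii) A state in $Q$ has the support $F(g_1)$.

(iii) Every other state, including every state in $P$, has the support $E(v_1)$.

Suppose that the instance has a satisfying assignment. The corresponding tracks form a cycle $\Gamma_1$. Choosing a true literal in each clause gives a cycle $\Gamma_2$ of clause arcs, disjoint from $\Gamma_1$. By (a) and (b), the sets

$$P\cup\bigcup_{v\in\Gamma_1}K(v)\qquad\text{and}\qquad Q\cup\bigcup_{v\in\Gamma_2}K(v)$$

are closed and disjoint.

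For the other direction, say that a set *holds* $v$ if it contains $K(v)$. A closed set that holds $v$ contains the support associated with some arc out of $v$, and hence holds the head of that arc.

Consider a closed set that does not hold $v_1$. By (iii), it misses $P$. By (c), it contains no support $E(v)$ with $v$ marked. Since it contains the support of some action, it holds an unmarked vertex. Every track arc out of an unmarked vertex leads to a marked one, so the set must continue along clause arcs. It therefore holds every $g_j$, and an occurrence vertex of every clause.

Now let $A,B$ be disjoint closed sets. One of them, say $B$, does not hold $v_1$, so the preceding paragraph applies to it. Then $A$ holds no $g_j$, and so it must hold $v_1$. Starting from $v_1$, the set $A$ can continue only along track arcs, because every clause arc leaving a track enters some $g_j$.

Thus $A$ holds a complete track for each variable. Choose one such track per variable and take the corresponding assignment. Every occurrence that is false under this assignment is held by $A$. The occurrences held by $B$ are therefore true, and every clause is satisfied.

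*Case 2: a support $R$ with $|R|\ge m$, disjoint from $m$ deterministic supports.* From the states of these deterministic supports, choose a state $a$, a state $h_j$ for each clause, and three states for each variable $i$. The latter are a state $g_i$ and one state for each of the two literals. Assign a clause to each state of $R$, so that every clause is used. The actions are as follows.

(i) The state $a$ has the support $R$.

(ii) A state of $R$ assigned to clause $j$ can move to the first literal of that clause or to $h_j$. The state $h_j$ can move to the second or the third literal.

(iii) The state $g_i$ can move to either literal of variable $i$. Each of these literals can move to $g_{i+1}$, cyclically, or to $a$.

(iv) Every other state moves to $a$.

Given a satisfying assignment, the states $g_i$ and the false literals form a closed set. A second closed set, disjoint from the first, consists of $a$, the set $R$, the true literals, and those $h_j$ that can move to a true literal.

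Conversely, a closed set that misses $a$ contains every $g_i$ and a literal of every variable. Of two disjoint closed sets, one is therefore of this kind and the other contains $a$. The latter contains $R$, and hence a literal of every clause. It cannot contain both literals of any variable. Its literals can thus all be made true, which satisfies the instance. □

**Corollary 1.** *Suppose that patterns $\mathcal H_m$, each with a crown or split of order $m$, can be generated in time polynomial in $m$. Then* MULTICHAIN *is NP-complete for two-action MDPs whose pattern is contained in some $\mathcal H_m$.*

Here and below, membership in a restricted class of MDPs is treated as a promise. Our reductions produce only instances that satisfy it.

## 5. Dichotomy result

**Definition 2.** Let $\mathcal F\subseteq\mathcal H$, and let $W$ be a set of states that meets every nonempty intersection $E\cap F$ with $E,F\in\mathcal F$, including those with $E=F$. Then $\{E\cap W:E\in\mathcal F\}$ is a *subpattern* of $\mathcal H$. A class of patterns is *hereditary* if it is closed under taking subpatterns and renaming states.

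Thus we may delete supports, and we may delete states as long as overlapping supports continue to overlap. Hereditary classes arise from bounding the size of the supports, the number of random supports, the number of supports containing a state, or the number of pairwise disjoint supports. They also arise from any restriction on the incidence matrix that passes to submatrices, and from any restriction on the intersection graph that passes to induced subgraphs.

For $m\ge3$, we define six *obstructions of order $m$*. In the table, $i$ ranges over $1,\ldots,m$. We write $Y_i=\{y_{ij}:j\ne i\}$ and $Z_i=\{z_{ij}:j\ne i\}$, where $y_{ij}=y_{ji}$ and $z_{ij}=z_{ji}$. Apart from these identifications, different symbols denote different states.

| Type | Supports |
|---|---|
| Lottery | $\{x_i\}$ and the single set $\{r_1,\ldots,r_m\}$ |
| Coins | $\{x_i\}$ and $\{r_i,y_i\}$ |
| Reset | $\{x_i\}$ and $\{r_i,y\}$ |
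| Star–star | $\{x_i,y\}$ and $\{x_i,z\}$ |
| Star–mesh | $\{x_i,y\}$ and $\{x_i\}\cup Z_i$ |
| Mesh–mesh | $\{x_i\}\cup Y_i$ and $\{x_i\}\cup Z_i$ |

The first three are splits of order $m$, and the last three are crowns of order $m$. Each is a subpattern of the obstruction of the same type and order $m+1$.

**Lemma 1.** *For each $m\ge3$, every pattern of sufficiently large width has an obstruction of order $m$ as a subpattern.*

**Proof.** Suppose first that there is a split of sufficiently large order. If one of its random supports has at least $m$ elements, keep $m$ of these elements and $m$ deterministic supports of the split. This gives a lottery.

Otherwise the split has as many distinct random supports as we wish, each of size less than $m$. By the sunflower lemma [3], some $m+1$ of them have all their pairwise intersections equal to one set $K$. At least $m$ of these contain $K$ properly. If $K$ is empty, keep two states from each. If not, keep one state of $K$ and one further state from each. Together with $m$ deterministic supports of the split, this gives coins or a reset, respectively.

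To treat crowns, we use the following observation. For each $t\ge3$, every sufficiently long sequence of sets has a subsequence of length $t$ of one of three kinds:

(a) the sets are pairwise disjoint;

(b) the sets have a common element;

(c) every two of the sets have a common element that lies in none of the others.

Indeed, by Ramsey's theorem for pairs [12], either (a) holds or we can pass to a long sequence $G_1,G_2,\ldots$ of pairwise intersecting sets. Choose $y_{ij}\in G_i\cap G_j$ for $i<j$. Color each triple $i<j<k$ by recording which of the relations

$$y_{ij}\in G_k,\qquad y_{ik}\in G_j,\qquad y_{jk}\in G_i$$

hold. Ramsey's theorem for triples gives $t$ indices, renumbered $1,\ldots,t$, on which the color is constant. If none of the relations holds, we have (c). If the first, second or third holds, then $y_{12}$, $y_{1t}$ or $y_{t-1,t}$, respectively, lies in all $t$ sets, and we have (b).

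Now take a crown of sufficiently large order. Apply the observation to the sets $E_i$, and then to the corresponding sets $F_i$. Each of (a)–(c) passes to subsequences. We therefore obtain a crown of any desired order $t$ in which each sequence is of one of the three kinds.

Suppose that one sequence, say the $F_i$, is of kind (a). If $2m$ of its sets are random, keep one state from each of $m$ of them and two states from each of $m$ others. This gives coins. Otherwise more than $t-2m$ of the $F_i$ are deterministic. For these indices, $E_i$ is random and contains $F_i$. Divide these indices into two halves, and take the $F_i$ from one half and the $E_i$ from the other. They form a split of order at least $\lfloor(t-2m)/2\rfloor$, and the first part of the proof applies.

In the remaining case, each sequence is of kind (b) or (c). Keep $m$ indices. Let $W$ consist of one state $x_i\in E_i\cap F_i$ for each index, together with the common elements supplied by (b) or (c) for the two sequences.

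By (1), the state $x_i$ lies in no other set of the crown. A state that lies in two of the $E_i$ lies in no $F_j$, and likewise with the sequences interchanged. Hence restricting to $W$ preserves all overlaps and gives one of the last three obstructions. □

**Theorem 3.** *Let $\mathcal C$ be a hereditary class of patterns, and restrict* MULTICHAIN *to MDPs whose pattern belongs to $\mathcal C$.*

(a) *If $\mathcal C$ contains all obstructions of one of the six types, then $\mathcal C$ has unbounded width and the problem is NP-complete, even with two actions.*

(b) *Otherwise, $\mathcal C$ has bounded width and the problem is solvable in polynomial time.*

**Proof.** In case (a), the obstruction of order $m$ has width at least $m$. It can be generated, with its crown or split, in time polynomial in $m$. All its subfamilies belong to $\mathcal C$, so Corollary 1 applies.

In case (b), the class omits an obstruction of each type, and hence all larger ones of that type. For some $m$, it therefore contains no obstruction of order $m$. By Lemma 1 its width is bounded, and Theorem 1 applies. □

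None of the six types can be dropped. Each has a hereditary property that all large obstructions of the other five types violate:

- *Lottery:* there is at most one random support.
- *Coins:* the supports are pairwise disjoint and have at most two elements.
- *Reset:* the supports have at most two elements, and the random ones share a state.
- *Star–star:* no three supports are pairwise disjoint, and all have at most two elements.
- *Star–mesh:* no three supports are pairwise disjoint, at most one state lies in more than two supports, and any two supports with more than two elements overlap.
- *Mesh–mesh:* no three supports are pairwise disjoint, and every state lies in at most two supports.

## 6. Discussion

Theorem 1 covers several kinds of model that look quite different. In each example below, the bound on a crown comes from choosing $x_i\in E_i\cap F_i$ and applying (1).

(a) *Few random outcomes.* If all random supports lie in one set of $k$ states, the width is at most $k$, since every $x_i$ lies in that set. The deterministic actions and the number of random actions are unrestricted.

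(b) *Broad restarts.* If every random support misses at most $k$ states, the width is at most $k+1$, since a random member of a crown misses all but one of the $x_i$. The deterministic actions are again unrestricted.

(c) *Wide noise on a line.* If every support is an interval of at least $\ell\ge2$ consecutive states, the width is at most $2N/\ell$, since no state lies in three of the $E_i$. The problem is thus polynomial when $\ell$ is a fixed fraction of $N$.

Small departures from these examples are already hard. Case 2 of Theorem 2 uses only one state with a random transition. The reset obstruction shows that the problem is NP-complete when the only randomness is a possible jump to one fixed state.

Example (c) also fails in two dimensions. In the grid $\{1,\ldots,3m\}^2$, with $m\ge2$, put $x_i=(m+i,\,2m+1-i)$ for $i=1,\ldots,m$. Let $E_i$ and $F_i$ be the $m\times m$ squares whose upper right and lower left corners, respectively, are $x_i$. They form a crown of order $m$. By Corollary 1, the problem is NP-complete even when every support is a square covering one ninth of the grid.

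The exponent in Theorem 1 cannot be improved by more than a constant factor under the exponential time hypothesis. We use the following consequence of that hypothesis [2]: for no computable $f$ can one decide in time $f(h)\,n^{o(h)}$ whether a graph on $n$ vertices has a clique of size $h$.

**Proposition 1.** *Under the exponential time hypothesis,* MULTICHAIN *cannot be solved in time $f(w)\,L^{o(w)}$ for any computable $f$.*

**Proof.** Take a simple graph with at least one edge, and let $h\ge2$. The MDP has states $a$ and $b$, states $a_{kl}$ for $1\le k<l\le h$, states $b_l$ for $l\le h$, and states $(l,v)$ for $l\le h$ and each vertex $v$. For fixed $l$, the states $(l,v)$ form *row $l$*. The actions are as follows.

(i) The only support at $a$ consists of $a$ and all the $a_{kl}$. The only support at $b$ consists of $b$ and all the $b_l$. Each state $(l,v)$ has both of these supports.

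(ii) The state $a_{kl}$ has the support $\{a,(k,v),(l,v')\}$ for each ordered pair of adjacent vertices $v,v'$.

(iii) For each vertex $v$, the state $b_l$ has the support consisting of $b$ and all of row $l$ except $(l,v)$.

Given a clique $v_1,\ldots,v_h$, the states $a$, $a_{kl}$ and $(l,v_l)$ form a closed set whose complement is also closed.

Conversely, every support contains exactly one of $a,b$. So of two disjoint closed sets, one contains $b$ and the other contains $a$. The first misses at most one state in each row. The second then contains exactly one state in each row, and by (ii) these states give a clique.

There are no deterministic supports, so there is no split of positive order. In a crown of order at least three, any two of the $E_i$ are disjoint from a common $F_j$. We may therefore assume that all the $E_i$ contain $a$ and all the $F_i$ contain $b$.

Choose $x_i\in E_i\cap F_i$. This state lies in some row, and $F_i$ contains all but one state of that row. By (1), each row contains at most two of the $x_i$. The width is thus at most $2h$. Since the MDP has size polynomial in that of the graph, the result follows from [2]. □

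The classification has two limits. First, it concerns which supports occur, and not the states to which they belong. Assumptions of the latter kind can make the problem easy at large width, as in [5]. For instance, deleting $i$ from every random support $S(i,u)$ leaves the closed sets unchanged, and may lower the width before Theorem 1 is applied. Second, we claim no dichotomy for classes that are not hereditary and whose width grows slowly.

One quantitative question remains open. The instances in Proposition 1 have many random outcomes, so they do not rule out an algorithm with running time $f(k)\,L^{O(1)}$ for example (a).
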